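# A Recurrence Criterion for Distributed Fictitious Play on Large Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the networks on which distributed fictitious play keeps working when the number of agents is unbounded. Agents maximize a common objective and track each other's empirical action frequencies by weighted averaging. We assume bounded degrees, bounded intercommunication intervals, and time-varying weights that are bounded below and reversible with respect to a fixed bounded measure, as symmetric weights are. On an infinite network, the frequencies converge to the set of Nash equilibria for every objective involving finitely many agents if and only if simple random walk on the network is recurrent. On a finite planar network with a local objective and a known state, the average regret falls below $\varepsilon$ within $\exp(O(1/\varepsilon))$ rounds, whatever the number $n$ of agents. On expanders and three-dimensional tori it can stay above a constant for $n$ rounds, which is the worst possible order. These results follow from matching bounds on the time-averaged tracking error in terms of a capacity of the graph. We also show that the criterion fails without reversibility, and that on a recurrent network the estimates themselves need not converge.

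## I. Introduction

A team of sensors or robots often pursues a common objective while each member talks to only a few others. Distributed learning is intended for teams so large that collecting everyone's information before acting would take too long. An algorithm serves this purpose if its accuracy after a given number of rounds does not deteriorate as the team grows. We ask on which networks distributed fictitious play has this property.

In fictitious play, each agent best-responds to the empirical frequencies of the others [2], [3]. Distributed versions replace these frequencies by estimates exchanged between neighbors [4], [5]. Arefizadeh and Eksin [1] treat time-varying networks with a rule in which each agent is stubborn about its own frequency and everyone else averages. They prove a tracking error of $O(\log t/t)$ and deduce convergence to equilibrium. Their constant is exponential in the number of agents, so the bound gives no information as that number grows. General robustness results [6], [7] also concern a fixed finite population. Some restriction on the objective is needed for a guarantee independent of size, since even centralized fictitious play can be doubly exponentially slow [8].

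We work with bounded degrees and reversible weights. In this class the answer depends on the graph alone, and not on the order in which links are used. The worst-case averaged error about an agent, among those near it, is comparable to a capacity of that agent (Proposition 1). On an infinite network, the algorithm converges to equilibrium for all objectives involving finitely many agents exactly when the graph is recurrent (Theorem 1). It therefore works on $\mathbb Z$ and $\mathbb Z^2$, and can fail on $\mathbb Z^3$. On finite networks with local objectives, the same capacity decides whether the time to a small average regret is independent of size (Theorem 2). It is independent of size on planar networks, whereas expanders, the best networks for consensus, have the worst possible order. The intuition is that one stubborn agent must outweigh the outdated estimates held by everyone else, and good connectivity keeps bringing those estimates back to its neighbors.

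Random walk representations are standard for voter models, where recurrence governs consensus [9], and for networks with stubborn agents [10]. Limits imposed by dimension also occur in noisy consensus [11]. For walks with changing weights, known results include hitting time bounds that depend on $n$ [12], heat kernel estimates under volume doubling and a Poincaré inequality [13], and examples in which time variation destroys recurrence [14]. Our estimate uses a quadratic Lyapunov function, as in [15], and needs no regularity of the graph beyond bounded degree. It is an estimate on time averages, and it has to be: the convergence of matrix products that underlies [1] can fail on a recurrent tree (Proposition 3). On the game side we use the potential argument of [3] and the critical value argument of [6].

## II. Large Networked Systems with Uncertainty

The set of agents $\mathcal N$ is finite, with $n\ge2$ members, or countably infinite. Agent $i$ has a finite action set $A_i$. The common objective depends on the action profile $a$ and an unknown state $\theta$:
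$$u(a,\theta)=\sum_\alpha\lambda_\alpha u_\alpha(a,\theta).\tag{1}$$
The sum is finite or countable, and the coefficients $\lambda_\alpha\ge0$ add up to one. Each $u_\alpha$ is measurable, takes values in $[0,1]$, and depends only on $\theta$ and the actions of a set $S_\alpha$ of at most $q$ agents. Up to an affine rescaling, every bounded objective on a finite network has this form with one term.

At time $t$, agent $i$ holds a belief $\mu_i(t)$ on the state and an estimate $v^i_j(t)\in\Delta(A_j)$ for each agent $j$. It chooses
$$a_i(t+1)\in\operatorname*{argmax}_{a_i\in A_i}u\big(a_i,v^i_{-i}(t);\mu_i(t)\big),\tag{2}$$
where the right side involves the expectation of (1) under the product of these beliefs. Ties are broken arbitrarily.

### A. Communication

The agents are the vertices of an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$, and $i\sim j$ denotes adjacency. The edges in $\mathcal E(t)\subseteq\mathcal E$ are active in round $t$. The active neighbors of $i$ form the set $\mathcal N(i,t)$.

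**Assumption 1.** The graph $\mathcal G$ is connected and has degrees at most $D$. Every edge is active at least once in every $T$ consecutive rounds.

### B. Information Exchange and Belief Updates

Let $\Psi(a_j)$ be the point mass at $a_j$, and let $f_j(t)=\frac1t\sum_{s\le t}\Psi(a_j(s))$. As in [1], the estimates obey
$$v^j_j(t)=f_j(t),\qquad v^i_j(t+1)=\sum_kw^i_{j,k}(t)\,v^k_j(t)\quad(i\ne j).\tag{3}$$

**Assumption 2.** There is $\eta\in(0,1)$ such that, for $i\neq j$, we have $w^i_{j,k}(t)\ge\eta$ when $k\in\mathcal N(i,t)\cup\{i\}$. The other weights vanish, and $\sum_kw^i_{j,k}(t)=1$.

**Assumption 3 (reversibility).** There are numbers $\pi_i\in[1,M]$ such that $\pi_iw^i_{j,k}(t)=\pi_kw^k_{j,i}(t)$ for all $t$, all $j$, and all $i,k\ne j$.

Assumption 3 covers pairwise gossip and Metropolis weights on time-varying networks. It also covers equal-neighbor weights on a fixed network, which need not be doubly stochastic. It is not imposed in [1], but Proposition 2 shows that it cannot be dropped here.

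Write $\mathrm{TV}$ for total variation distance.

**Assumption 4.** There is a belief $\mu$ such that $\zeta_i(t):=\mathrm{TV}(\mu_i(t),\mu)\to0$ for each $i$.

Throughout, $c$ and $C$ denote positive constants that depend only on $D,T,\eta,M$. A constant $C_\ell$ may also depend on a distance $\ell$.

### C. The D-FP Algorithm

**Algorithm 1.**

*Initialize.* Choose $a(1)$ arbitrarily, and set $v^i_j(1)=f_j(1)$ for all $i,j$.

*Iterate* for $t\ge1$:

1. All agents choose their next actions by (2).
2. They update their frequencies and estimates by (3).
3. They update their beliefs on the state.

The first profile acts as a commonly known default. Only estimates that differ from it have to be sent, and each agent has finitely many of these at any time.

## III. Convergence

### A. Preliminaries: Games and Random Walks

Let $\Gamma(\mu)$ be the game in which every agent receives $u(\sigma):=u(\sigma;\mu)$ at the mixed profile $\sigma$. The *gap* of $\sigma$ is the total regret
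$$R(\sigma)=\sum_i\Big[\max_{b\in A_i}u(b,\sigma_{-i})-u(\sigma)\Big]\in[0,q].$$
It vanishes exactly at the Nash equilibria of $\Gamma(\mu)$.

For finitely supported $\varphi:\mathcal N\to\mathbb R$, put $Q(\varphi)=\sum_{\{i,k\}\in\mathcal E}(\varphi_i-\varphi_k)^2$. The *capacity* of agent $j$ at horizon $m$ is
$$\kappa_j(m)=\inf_{\varphi_j=1}\Big\{Q(\varphi)+\frac1m\sum_i\varphi_i^2\Big\}=\frac1{[(L+I/m)^{-1}]_{jj}},\tag{4}$$
where $L$ is the Laplacian of $\mathcal G$. As $m$ grows, it decreases to the effective conductance $\kappa_j(\infty)$ from $j$ to infinity.

A graph is *recurrent* if simple random walk returns to its start almost surely, and *transient* otherwise. In the first case $\kappa_j(\infty)=0$ for all $j$, and in the second $\kappa_j(\infty)>0$ for all $j$ [16].

### B. Convergence of Beliefs on Empirical Frequencies

Let $W_j(t)$ have entries $w^i_{j,k}(t)$ in rows $i\ne j$, and the unit vector at $j$ as its $j$th row. For $s\le t$ define
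$$h^i_j(s,t)=1-[W_j(t-1)\cdots W_j(s)]_{ij},$$
where an empty product is the identity.

Run a walk backward in time from $X_t=i$, drawing $X_s$ from row $X_{s+1}$ of $W_j(s)$. Let $\tau$ be the largest $s\ge1$ with $X_s=j$, and set $\tau=1$ if there is none. Iterating (3) gives
$$v^i_j(t)=\mathbb E f_j(\tau),\qquad \mathbb P(\tau<s)=h^i_j(s,t)\ \ (2\le s\le t),\qquad \mathbb P(\tau=1)\ge h^i_j(1,t).\tag{5}$$
The tracking error is $e^i_j(t)=\mathrm{TV}(v^i_j(t),f_j(t))$.

**Proposition 1.** Let Assumptions 1–3 hold, and let $m\ge1$ be an integer.

(a) If $i$ is within distance $\ell$ of $j$, then for every sequence of actions of $j$,
$$\frac1m\sum_{m<t\le3m}e^i_j(t)\le C_\ell\,\kappa_j(m).$$

(b) If $j$ plays one action up to round $m$ and another afterwards, then
$$\frac1m\sum_{m<t\le3m}\ \sum_{i\sim j}e^i_j(t)\ge c\,\kappa_j(m).$$

*Proof.* Lemma 1 in the Appendix states that, for all $s,m\ge1$,
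$$\sum_{t=s}^{s+m-1}h^i_j(s,t)\le C_\ell\,m\kappa_j(m),\qquad \sum_{t=s}^{s+m-1}\sum_{i\sim j}h^i_j(s,t)\ge c_0\,m\kappa_j(m),\tag{6}$$
where $c_0>0$ depends only on $D,T,\eta,M$.

(a) For $s\le t$ we have $\mathrm{TV}(f_j(s),f_j(t))\le(t-s)/t$. Hence (5) gives
$$t\,e^i_j(t)\le\mathbb E(t-\tau)=\sum_{s=2}^th^i_j(s,t).$$
Sum over $m<t\le3m$, and apply (6) with horizon $3m$ to each $s\le3m$. This yields $m\sum_te^i_j(t)\le9C_\ell m^2\kappa_j(3m)$, and $\kappa_j(3m)\le\kappa_j(m)$.

(b) The second action has frequency $x(s)=\max\{0,1-m/s\}$. Its increments are nonnegative, and are at least $1/(4m)$ for $m<s\le2m$. By (5),
$$e^i_j(t)\ge x(t)-\mathbb Ex(\tau)=\sum_{s=2}^t\big(x(s)-x(s-1)\big)h^i_j(s,t).$$
Sum over $t$ and over $i\sim j$, keeping the terms with $m<s\le2m$ and $s\le t<s+m$. By (6), their total is at least $c_0m\kappa_j(m)/4$. ∎

### C. Convergence to Equilibrium

**Theorem 1.** Let $\mathcal N$ be infinite, and let Assumptions 1–3 hold.

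(a) Suppose $\mathcal G$ is recurrent and Assumption 4 holds. For every objective (1), every run of Algorithm 1 satisfies
$$\sum_{t\le m}\frac{R(f(t))}t=o(\log m).\tag{7}$$
If (1) has finitely many terms, then $R(f(t))\to0$, and the frequencies of the agents involved converge to the set of Nash equilibria of $\Gamma(\mu)$.

(b) Suppose $\mathcal G$ is transient. There are an objective and an initial profile for which every run has $\liminf_tR(f(t))>0$. The objective does not depend on $\theta$, and involves only one agent and its neighbors, with three actions each.

*Proof of (a).* The expectation of $u_\alpha$ that agent $i$ computes for any action differs from its expectation under $f_{-i}(t)$ and $\mu$ by at most $\zeta_i(t)+\sum_{j\in S_\alpha\setminus i}e^i_j(t)$. The total amount by which the actions $a_i(t+1)$ fall short of best responses to $f(t)$ is therefore at most
$$\delta(t)=2\sum_\alpha\lambda_\alpha\sum_{i\in S_\alpha}\Big(\zeta_i(t)+\sum_{j\in S_\alpha\setminus i}e^i_j(t)\Big).\tag{8}$$
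Put $U(t)=u(f(t))\in[0,1]$. Lemma 2(a) in the Appendix gives
$$U(t+1)-U(t)\ge\frac{R(f(t))}{t+1}-\xi(t),\qquad \xi(t):=\frac{\delta(t)}{t+1}+\frac{q^2}{(t+1)^2}.\tag{9}$$

Recurrence, Proposition 1(a), Assumption 4, and dominated convergence in $\alpha$ imply that $\sum_{m<t\le3m}\xi(t)\to0$. Each such block satisfies $\sum_{m<t\le3m}1/(t+1)\ge1/2$. Covering an interval by blocks, we obtain
$$\sum_{t=m}^{m'-1}\xi(t)\le o(1)\Big(1+\sum_{t=m}^{m'-1}\frac1{t+1}\Big)\tag{10}$$
as $m\to\infty$, uniformly in $m'>m$. Summing (9) now proves (7).

Suppose next that (1) has finitely many terms, and restrict attention to the agents in them. An equilibrium is a critical point of the polynomial $u$ on the affine hull of the face given by its supports. A real polynomial has finitely many critical values [17]. Thus $u$ takes finitely many values on the equilibria.

Assume that $U(t)$ does not converge. Choose $x<y$ strictly between its lower and upper limits so that $[x,y]$ contains no equilibrium value. By compactness, $R$ is bounded below by some $g>0$ on $u^{-1}[x,y]$. The increments of $U$ tend to zero. Hence there are arbitrarily late intervals $[m,m']$ on which $U$ stays in $[x,y]$ and $U(m')\le U(m)-(y-x)/2$. On such intervals, (9) and (10) give
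$$U(m')-U(m)\ge(g-o(1))\sum_{t=m}^{m'-1}\frac1{t+1}-o(1)\ge-o(1),$$
a contradiction.

So $U(t)$ converges, and (9) yields $\sum_{t=m}^{3m}R(f(t))/(t+1)\to0$. Lemma 2(b) gives $R(f(t))\to0$. Convergence to the equilibrium set follows by compactness. ∎

*Proof of (b).* Give each agent the actions $0,1,2$, and let everyone start with $0$. For $\beta\in(0,1]$ define
$$u_j(a)=\frac1{3D}\sum_{i\sim j}\Big[\mathbf 1\{a_i\ne0\}+\mathbf 1\{a_j\ne0\}+\mathbf 1\{a_i=2\}\big(\beta-\mathbf 1\{a_j=0\}\big)\Big].\tag{11}$$
This takes values in $[0,1]$. Fix $j$, and take $u=u_j$ and $\beta=c_0\kappa_j(\infty)/(2D)$. Transience gives $\beta>0$, and (6) gives $\beta\le1/2$.

Action $1$ strictly dominates action $0$ for $j$ and its neighbors, so $f_j(t)$ has mass $1/t$ on $0$. By (5), $v^i_j(s)$ has mass at least $h^i_j(1,s)$ on $0$. A neighbor $i$ therefore plays $1$ in round $s+1$ whenever $h^i_j(1,s)>\beta$.

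By (6), the sum of $h^i_j(1,s)$ over $i\sim j$ and $s<t$ is at least $2D\beta(t-1)$. The terms not exceeding $\beta$ contribute at most $D\beta(t-1)$. So at least $D\beta(t-1)$ terms exceed $\beta$. Against the true frequencies, action $2$ pays $(\beta-1/t)/(3D)$ more than action $1$. For $t>1/\beta$ it follows that
$$R(f(t))\ge\frac{\beta-1/t}{3D}\cdot\frac{D\beta(t-1)}t,$$
and the right side tends to $\beta^2/3$. ∎

We turn to finite networks. Call an objective *$\ell$-local* if $u=\frac1n\sum_{k\in\mathcal N}u_k$, where $u_k\in[0,1]$ involves only agents within distance $\ell$ of $k$. The gap is then the average, over the agents, of their regrets in the total objective $\sum_ku_k$. Put $\bar\kappa(m)=\frac1n\sum_j\kappa_j(m)$.

**Theorem 2.** Let $\mathcal N$ be finite, let Assumptions 1–3 hold, and let $m,K\ge1$ be integers.

(a) Suppose $u$ is $\ell$-local and $\zeta_i(t)\le\zeta$ for all $i$ and all $t>m$. Then the average of $R(f(t))$ over $m<t\le3^Km$, with weights proportional to $1/(t+1)$, is at most
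$$C_\ell\Big(\frac1K+\bar\kappa(m)+\zeta\Big).$$

(b) There are a $1$-local objective, independent of $\theta$, and an initial profile for which every run satisfies $R(f(t))\ge c\,\bar\kappa(m)^2$ for all $t\le m$.

*Proof.* (a) Let $q$ bound the size of a ball of radius $\ell$. It can be chosen to depend only on $D$ and $\ell$. Each agent appears in at most $q$ terms, and agents in the same term are within distance $2\ell$. By (8) and Proposition 1(a), the sum of $\delta(t)/(t+1)$ over each of the $K$ blocks $(3^km,3^{k+1}m]$ is at most $C_\ell(\bar\kappa(m)+\zeta)$. Summing (9) gives
$$\sum_{m<t\le3^Km}\frac{R(f(t))}{t+1}\le1+q^2+KC_\ell(\bar\kappa(m)+\zeta).$$
The weights $1/(t+1)$ add up to at least $K/2$, which proves the claim.

(b) Use $u=\frac1n\sum_ju_j$ with the terms (11) and $\beta=c_0\bar\kappa(m)/(2D)\le1/2$. Everyone starts with $0$ and never plays it again. Agent $i$ plays $1$ in round $s+1$ whenever
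$$Y_i(s):=\sum_{j\sim i}h^i_j(1,s)>D\beta.$$
Let $2\le t\le m$. By (6), the mean of $Y_i(s)$ over all $i$ and all $s<t$ is at least $c_0\bar\kappa(t-1)\ge2D\beta$. Since $Y_i(s)\le D$, at least a fraction $\beta$ of these numbers exceed $D\beta$. The mean frequency of action $1$ at time $t$ is thus at least $\beta/2$.

If $t\ge2/\beta$, action $2$ pays each agent at least $\beta/(6Dn)$ more than action $1$ against $f(t)$. Hence $R(f(t))\ge\beta^2/(12D)$. If $t<2/\beta$, which includes $t=1$, the mass $1/t$ on the dominated action gives $R(f(t))\ge1/(3Dt)\ge\beta^2/(12D)$. ∎

Consider a family of finite networks with common $D,T,\eta,M$. Fix $\ell\ge1$, and suppose the state is known. Let $t_\varepsilon$ be the first round with $R(f(t))\le\varepsilon$. Theorem 2 shows that the following are equivalent:

- For every $\varepsilon>0$, the time $t_\varepsilon$ is bounded over the family, over all $\ell$-local objectives, and over all runs.
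- $\bar\kappa(m)\to0$ as $m\to\infty$, uniformly over the family.

## IV. Examples

### A. Planar Networks, Tori, and Expanders

**Corollary 1.** Let $\mathcal N$ be finite, let Assumptions 1–3 hold, let the state be known, and let $0<\varepsilon<1$.

(a) If $\mathcal G$ is planar, then $t_\varepsilon\le\exp(C_\ell/\varepsilon)$ for every $\ell$-local objective.

(b) On every $\mathcal G$, we have $t_\varepsilon\le n\exp(C_\ell/\varepsilon)$ for every $\ell$-local objective.

(c) Let $\mathcal G$ be a torus $(\mathbb Z/b\mathbb Z)^d$ with fixed $d\ge3$, or have Laplacian spectral gap at least a fixed $\gamma>0$. Then there is $\varepsilon_0>0$, independent of $n$, such that $t_{\varepsilon_0}>n$ for some $1$-local objective and initial profile.

*Proof.* (a) We use the following theorem of Gurel-Gurevich and Nachmias [18]. On a finite planar graph with degrees at most $D$, start simple random walk at a uniformly chosen vertex. Its return time $H^+$ satisfies $\mathbb P(H^+>k)\le C/\log k$ for $k\ge2$, with $C$ depending only on $D$.

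Let $H_j$ be the hitting time of $j$. Put $z=m/(m+1)$ and $\varphi_i=\mathbb E_iz^{H_j}$. For $i\ne j$ we have $(L\varphi)_i=-\deg(i)\varphi_i/m$, while $(L\varphi)_j\le D(1-\mathbb E_jz^{H^+})$. Since $Q(\varphi)=\sum_i\varphi_i(L\varphi)_i$, formula (4) gives
$$\kappa_j(m)\le D\big(\mathbb P_j(H^+>k)+k/m\big)+1/m.$$
Take $k=\lceil\sqrt m\rceil$ and average over $j$. This gives $\bar\kappa(m)\le C/\log m$ for $m\ge2$. Apply Theorem 2(a) with $K$ and $\log m$ of order $1/\varepsilon$.

(b) The choice $\varphi\equiv1$ gives $\bar\kappa(m)\le n/m$. Apply Theorem 2(a) with $K$ and $m/n$ of order $1/\varepsilon$.

(c) With spectral gap $\gamma$, formula (4) gives $1/\kappa_j(m)\le m/n+1/\gamma$. On the torus, the eigenvalue of frequency $k\in\mathbb Z^d\cap(-b/2,b/2]^d$ is at least $16|k|^2/b^2$. Hence, for $d\ge3$,
$$\frac1{\kappa_j(m)}\le\frac mn+\frac1n\sum_{k\ne0}\frac{b^2}{16|k|^2}\le\frac mn+O(1).$$
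In both cases $\bar\kappa(n)$ is bounded below, and Theorem 2(b) applies. ∎

### B. Infinite Lattices

On $\mathbb Z^d$, the Fourier transform in (4) shows that $\kappa_j(m)$ has order $m^{-1/2}$ for $d=1$, order $1/\log m$ for $d=2$, and order $1$ for $d\ge3$. In the plane, the resulting bound on $\xi(t)$ in (9) is not summable. For pairwise objectives and fixed equal weights, we can nevertheless prove full convergence with infinitely many terms, and identify what is learned when $d\ge3$.

Suppose each $S_\alpha$ is a pair $\{i,j\}$. Let $\rho_\alpha$ be the probability that simple random walk from $i$ ever visits $j$. With $p=f(1)$ and expectations taken under $\mu$, define
$$u^\rho(\sigma)=\frac12\sum_\alpha\lambda_\alpha\Big[\rho_\alpha u_\alpha(\sigma_i,\sigma_j)+(1-\rho_\alpha)\big(u_\alpha(\sigma_i,p_j)+u_\alpha(p_i,\sigma_j)\big)\Big].$$

**Theorem 3.** Let $\mathcal G=\mathbb Z^d$, with all edges always active and all nonzero weights in (3) equal to $1/(2d+1)$. Suppose every term of (1) involves two agents and $\sum_t\sup_i\zeta_i(t)/t<\infty$. Then the gap of $f(t)$ for the objective $u^\rho$ tends to zero. In particular, $R(f(t))\to0$ when $d\le2$.

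*Proof.* Let $H$ be the number of steps that the walk with these weights takes to go from $i$ to $j$. The reflection $x\mapsto i+j-x$ shows that its law is symmetric in $i$ and $j$. The numbers $\rho_\alpha(t)=\mathbb P(H<t)$ increase to $\rho_\alpha$. By (5),
$$\mathrm{TV}\big(v^i_j(t),\ \rho_\alpha(t)f_j(t)+(1-\rho_\alpha(t))p_j\big)\le\chi_\alpha(t):=\mathbb E[H/t;\,H<t].$$
Moreover,
$$\sum_t\frac{\chi_\alpha(t)}t=\mathbb E\Big[H\sum_{t>H}t^{-2};\,H<\infty\Big]\le1.$$

Agent $i$'s expected payoff against these mixtures is $2u^{\rho(t)}(a_i,f_{-i}(t))$, up to a term independent of $a_i$. So Lemma 2(a) applies to $u^{\rho(t)}$ with
$$\delta=2\sup_i\zeta_i(t)+2\sum_\alpha\lambda_\alpha\chi_\alpha(t).$$
Passing from $u^{\rho(t)}$ to $u^{\rho(t+1)}$ changes values by at most $\sum_\alpha\lambda_\alpha(\rho_\alpha(t+1)-\rho_\alpha(t))$. These changes add up to at most one. Writing $R_t$ for the gap of $u^{\rho(t)}$, we conclude that $\sum_tR_t(f(t))/(t+1)<\infty$.

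By dominated convergence, $R_t$ tends uniformly to the gap of $u^\rho$. Lemma 2(b), applied to $u^\rho$, proves the first claim. For $d\le2$ every $\rho_\alpha$ equals one, so $u^\rho=u/2$. ∎

For nearest-neighbor objectives on $\mathbb Z^3$, every $\rho_\alpha$ is Pólya's return probability, about $0.34$. Agents end up acting as if each partner kept its first action with probability about $0.66$. This is the auxiliary game of the Harsanyi–Selten tracing procedure [19] at parameter $\rho_\alpha$.

### C. The Roles of Reversibility and Time Averaging

**Proposition 2.** On every infinite connected graph of bounded degree, there are fixed weights satisfying Assumptions 1 and 2 for which the conclusion of Theorem 1(b) holds.

*Proof.* Choose a geodesic ray $x_0=j,x_1,\dots$, and put $B(x)=\lim_k(k-\mathrm{dist}(x,x_k))$. The sequence is integer valued, nondecreasing, and bounded, so it is eventually constant. Therefore $B$ changes by at most one along an edge, and every vertex has a neighbor where $B$ is larger by one.

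Keep all edges active. Each agent puts weight $2/3$ on such a neighbor and spreads the remaining $1/3$ evenly over itself and its neighbors. Along the walk, $B$ dominates a $\pm1$ walk that moves up with probability $2/3$. Starting at $B(x_1)=1$, it avoids $B(j)=0$ forever with probability at least $1/2$. Thus $h^{x_1}_j(1,t)\ge1/2$ for all $t$.

In the game (11) with $\beta=1/4$, agent $x_1$ then plays $1$ in every round after the first. Its regret tends to $1/(12D)$. ∎

On $\mathbb Z$, the weights just constructed come from a doubly stochastic matrix. Double stochasticity therefore cannot replace Assumption 3.

**Proposition 3.** There are a recurrent tree, symmetric time-varying weights satisfying Assumptions 1–3 with $T=1$, and agents $i,j$ such that $\limsup_th^i_j(1,t)\ge1/3$. Consequently $\limsup_te^i_j(t)\ge1/3$ whenever $j$ never repeats its first action.

The proof is in the Appendix. Theorem 1(a) applies to this network even though its estimates need not converge.

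## V. Conclusion

For bounded-degree networks with reversible weights, we showed that a capacity of the graph determines the accuracy of stubborn-agent averaging under every admissible schedule. This gives a recurrence criterion for distributed fictitious play on infinite networks. For local objectives, it also gives a guarantee on planar networks that is independent of their size. The negative results concern the averaging rule (3), and do not apply to protocols that relay time-stamped reports. For general objectives with infinitely many terms we proved only the averaged statement (7). Full convergence in that case is not established here beyond the setting of Theorem 3.

## Appendix

**Lemma 1.** Under Assumptions 1–3, both inequalities in (6) hold for all $j$ and all integers $s,m\ge1$, the first for every $i$ within distance $\ell$ of $j$.

*Proof.* Fix $j$, and shift time so that $s=0$. Let $r(0)=\mathbf 1_j$ be the indicator of $j$, let $r(t+1)=W_j(t)r(t)$, and put $h(t)=1-r(t)$. Each $r(t)$ is finitely supported and has $r_j(t)=1$. Write $\Delta(t)=r(t+1)-r(t)$.

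For $i\ne j$ and $k\ne i$, define $\omega_{ik}(t)=\pi_iw^i_{j,k}(t)$, and set $\omega_{ji}(t)=\omega_{ij}(t)$. These numbers are symmetric by Assumption 3, and lie in $[\eta,M]$ on active edges. Let
$$Q_t(\varphi,\psi)=\sum_{\{i,k\}\in\mathcal E}\omega_{ik}(t)(\varphi_i-\varphi_k)(\psi_i-\psi_k),\qquad \langle\varphi,\psi\rangle_\pi=\sum_i\pi_i\varphi_i\psi_i,$$
and abbreviate $Q_t(\varphi,\varphi)$ to $Q_t(\varphi)$. Define the flow out of $j$ and its total by
$$J(t)=\sum_{k\sim j}\omega_{jk}(t)h_k(t),\qquad F(m)=\sum_{t<m}J(t).$$
We show that $F(m)$ is comparable to $m\kappa_j(m)$ for $m\ge T$, and then compare $J$ with $h$.

*Step 1: an energy inequality.* For $i\ne j$ we have $\pi_i\Delta_i=\sum_k\omega_{ik}(r_k-r_i)$. Summation by parts gives
$$\langle\varphi,\Delta(t)\rangle_\pi=\varphi_jJ(t)-Q_t(\varphi,r(t)).\tag{12}$$
The off-diagonal weights in each row add up to at most $1-\eta$. By Cauchy–Schwarz,
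$$\|\Delta(t)\|_\pi^2\le2(1-\eta)Q_t(r(t)).\tag{13}$$
Taking $\varphi=r(t)$ in (12) and using (13), we find
$$\|r(t+1)\|_\pi^2-\|r(t)\|_\pi^2\le2J(t)-2\eta Q_t(r(t)).$$
Since $\|r(m)\|_\pi^2-\|r(0)\|_\pi^2=\|r(m)-\mathbf 1_j\|_\pi^2$, summing gives
$$\|r(m)-\mathbf 1_j\|_\pi^2+2\eta\sum_{t<m}Q_t(r(t))\le2F(m).\tag{14}$$

*Step 2: an upper bound on $F$.* Fix a finitely supported $\varphi$ with $\varphi_j=1$. Sum (12) over $t<m$, then apply Cauchy–Schwarz and (14):
$$F(m)=\langle\varphi,r(m)-\mathbf 1_j\rangle_\pi+\sum_{t<m}Q_t(\varphi,r(t))\le\Big(\|\varphi\|_\pi^2+\frac1{2\eta}\sum_{t<m}Q_t(\varphi)\Big)^{1/2}(2F(m))^{1/2}.$$
Since $Q_t(\varphi)\le MQ(\varphi)$, minimizing over $\varphi$ yields, for every $m\ge1$,
$$F(m)\le\frac{2M}\eta\,m\kappa_j(m).\tag{15}$$

*Step 3: a lower bound on $F$.* Let $I$ be a window of $T$ rounds starting at $t_0$. Each edge $\{i,k\}$ is active at some $t\in I$, and
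$$|r_i(t_0)-r_k(t_0)|\le|r_i(t)-r_k(t)|+\sum_{t_0\le t'<t}\big(|\Delta_i(t')|+|\Delta_k(t')|\big).$$
The right side has at most $2T$ terms. Square, sum over the edges, and use (13) to obtain
$$Q(r(t_0))\le2T(\eta^{-1}+2D)\sum_{t\in I}Q_t(r(t)).$$

Let $m\ge T$. The first $m$ rounds contain at least $m/(2T)$ disjoint windows. By (14), one of them has $Q(r(t_0))\le CF(m)/m$. Applying (14) at $t_0$ also gives $\sum_ir_i(t_0)^2\le1+2F(m)$. Using $r(t_0)$ in (4), we get $m\kappa_j(m)\le1+CF(m)$.

When an edge at $j$ is first active, $r$ still equals $\mathbf 1_j$. Hence $F(m)\ge\eta$, and
$$m\kappa_j(m)\le CF(m)\qquad(m\ge T).\tag{16}$$

*Step 4: from $J$ to $h$.* Since $J(t)\le M\sum_{i\sim j}h_i(t)$, inequality (16) proves the second part of (6) for $m\ge T$. For $m<T$, the term $t=0$ is at least one and $m\kappa_j(m)\le1+TD$, which suffices.

For the first part, we may assume $i\neq j$. Follow a shortest path from $i$ to $j$. The vector $h$ is nonnegative and satisfies $h(t+1)=W_j(t)h(t)$. In each round, an agent other than $j$ retains at least $\eta$ times its own value, and receives at least $\eta$ times the value of each active neighbor. The edges of the path can be traversed in order within $\ell T$ rounds, and the last one contributes to $J$. Thus
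$$\eta^{\ell T}h_i(t)\le\sum_{t'=t}^{t+\ell T-1}J(t').$$
Summing over $t<m$ bounds $\sum_{t<m}h_i(t)$ by $\ell T\eta^{-\ell T}F(m+\ell T)$. By (15) and the monotonicity of $\kappa_j$, this is at most $C_\ell m\kappa_j(m)$. ∎

### A. Technical Results

**Lemma 2.** Let $u$ have the form (1), and let $R$ be its gap.

(a) Let $\sigma_i'=\sigma_i+\gamma(\Psi(a_i)-\sigma_i)$ for all $i$, with $\gamma\in[0,1]$. If $\sum_i[\max_bu(b,\sigma_{-i})-u(a_i,\sigma_{-i})]\le\delta$, then
$$u(\sigma')-u(\sigma)\ge\gamma(R(\sigma)-\delta)-q^2\gamma^2.$$

(b) If empirical frequencies $f(t)$ satisfy $\sum_{t=m}^{3m}R(f(t))/(t+1)\to0$, then $R(f(m))\to0$.

*Proof.* (a) In the term $u_\alpha$, update the agents of $S_\alpha$ one at a time. Suppose $i$ is the $k$th. Each earlier strategy has moved by at most $\gamma$ in total variation. The update of $i$ therefore changes $u_\alpha$ by at least
$$\gamma\big[u_\alpha(a_i,\sigma_{-i})-u_\alpha(\sigma)\big]-2(k-1)\gamma^2.$$
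Sum over $k$, and then over $\alpha$ with weights $\lambda_\alpha$.

(b) Comparing term by term gives $|R(\sigma)-R(\sigma')|\le2q^2\sup_i\mathrm{TV}(\sigma_i,\sigma_i')$. If $R(f(m))\ge x>0$, then $R(f(t))\ge x/2$ for $m\le t\le(1+x/(4q^2))m$. The sum in the hypothesis is then at least $x^2/(32q^2)$. This can happen for only finitely many $m$. ∎

### B. Proof of Proposition 3

Steering a walk by bounded changes of conductance goes back to [20], and changes adapted to the walker's position appear in [14]. We attach finite trees that delay the walker, so that a schedule fixed in advance can imitate such adaptation. We use the standard electrical formulas for hitting probabilities [16].

*The graph.* Start with a binary tree rooted at $j$, at level $0$. Join each branch point of level $k$ to each of its two children by a path of length $2^k$. The resistance between consecutive levels is $1/2$, so this tree is recurrent.

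List the branch points of level at least $46$ as $x_1,x_2,\dots$, in order of nondecreasing level. At $x_s$ attach a complete binary tree $B_s$ with root $x_s$ and finite depth $d_s$. Set $d_1=1$; the other depths are chosen below. The resulting tree is recurrent and has degrees at most $5$.

Let $P_s$ put weight $1/24$ on each edge of the path from $j$ to $x_s$, weight $1/6$ on every other edge, and the remainder on the diagonal. It is symmetric and stochastic, with diagonal at least $1/6$. In electrical terms, the path edges have resistance $4$ and the others have resistance $1$.

*One stage.* Suppose $d_1,\dots,d_s$ are chosen, and temporarily make all later attached trees infinite. Each of these has resistance $1$ from its root to infinity. Let $x_s$ have level $l$, and let $y_0=j,\dots,y_l=x_s$ be the branch points on its path.

For $1\le k\le l$, the resistance from $y_k$ to $y_{k-1}$ is $2^{k+1}$. The resistance from $y_k$ to infinity, through a child off the path and the trees attached at level $l+1$, is at most
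$$2^k(l-k+1)+1\le2^k(l-k+2).$$
So the $P_s$-walk from $y_k$ reaches $y_{k-1}$ with probability at most $(l-k+2)/(l-k+4)$. From anywhere in $B_s$, it reaches $y_{l-1}$ with probability at most $1/2$, and reaches $j$ with probability at most
$$\prod_{k=1}^l\frac{l-k+2}{l-k+4}=\frac6{(l+2)(l+3)}.$$

This walk is transient. At each new branch point of level above $l$, it escapes into the attached tree with probability bounded below. Hence it almost surely goes to infinity inside some $B_{s'}$ with $s'>s$.

Choose $N_s$ so that, from every start in $B_s$, the walk after $N_s$ steps is at depth at least $s+4$ in a later tree with probability at least $1-2^{-s-4}$. Then choose $d_{s+1}>N_1+\dots+N_s$.

*All stages.* On the final tree, start at $i=x_1$. Use $P_1$ for $N_1$ steps, then $P_2$ for $N_2$ steps, and so on. The walk cannot reach the leaves of $B_{s'}$ before stage $s'$, so until then that tree behaves as if it were infinite.

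Suppose the walk is in $B_s$ when stage $s$ begins. Call this attempt successful if the walk avoids $j$ during the stage, ends it at depth at least $s+4$ in a later tree $B_{s'}$, and stays in that tree until stage $s'$ begins. A new attempt then starts. From depth $k$ in an infinite binary tree, the root is reached with probability $2^{-k}$. The attempt therefore fails with probability at most
$$\frac6{(l+2)(l+3)}+2^{-s-3}.$$

The next attempt can be at the same level only if the walk visits $y_{l-1}$, which has probability at most $1/2$. The expected number of attempts at each level is thus at most $2$. The probability that any attempt fails is at most
$$2\sum_{l\ge46}\frac6{(l+2)(l+3)}+\sum_{s\ge1}2^{-s-3}=\frac38.$$
So the walk avoids $j$ forever with probability at least $5/8$. On that event its distance from $j$ tends to infinity almost surely, because all edge weights are at least $1/24$.

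*Reversing time.* Suppose the weights of the rounds before $t_0$ have been fixed. Choose $m\ge1$ so that, with probability at least $1/3$, the walk above avoids $j$ for $m$ steps and ends at distance greater than $t_0$ from $j$. Use its first $m$ matrices, in reverse order, as the averaging weights in rounds $t_0,\dots,t_0+m-1$.

Until it hits $j$, the backward walk from agent $i$ at time $t_0+m$ has the law of our walk for $m$ steps. If it ends them farther than $t_0$ from $j$, it cannot reach $j$ by time $1$. Hence $h^i_j(1,t_0+m)\ge1/3$. Repeating the construction proves the first claim.

If $j$ never repeats its first action, then (5) gives $e^i_j(t)\ge h^i_j(1,t)-1/t$, which proves the second. ∎
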